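\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SI}{\mathrm{Sign}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{How Much Extrapolation Does SIGN Training Need?\\ The Exact Window for Nonconvex Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign-type methods move along a bounded, scale-invariant function of the momentum. Sun et al.\ showed that they accelerate from $T^{-1/4}$ to $T^{-2/7}$ under weak second-order smoothness when the extrapolation coefficient $\zeta$ and the momentum parameter $\theta$ satisfy $\kappa:=(1+\zeta)(1-\theta)=1$. We determine, for each operator separately, how far this relation can be relaxed. The answer depends on one number, the defect $\delta\in[0,1)$, which measures how far the operator is from exact steepest descent. For $\delta<\kappa<1/\delta$ the optimally tuned rate is $\Theta(T^{-2/7})$. For $\kappa<\delta$ and for $\kappa>1/\delta$ we prove an $\Omega(T^{-1/4})$ lower bound, so the whole acceleration is lost. The bound holds with a Lipschitz Hessian, for every step size and momentum, and for every average of the iterates. It needs a fixed number of layers if the operator is continuous, and logarithmically many otherwise. The exact sign has $\delta=0$, whereas the Newton--Schulz operator of Muon has $\delta>5/12$. A second construction shows that the latter operator is limited to $T^{-1/4}$ without extrapolation, even on convex problems and with averaging.
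\end{abstract}

\section{Introduction}

Consider the training problem
\begin{equation}\label{model}
\min_{w} f(w):=\EE_{\xi\sim\mathcal D}f(w;\xi).
\end{equation}
Many optimizers for \eqref{model} discard the magnitude of the momentum and keep only a direction: its sign, its normalization, or an approximate polar factor. Sun, Chen, Qiao, Shen, Liu and Li \cite{sun} treat such methods together. Their scheme G-SignSGD takes an operator $\Tc$, starts from $w^0=w^1$ and $m^0=0$, and iterates
\begin{equation}\label{alg}
v^t=w^t+\zeta(w^t-w^{t-1}),\qquad
m^t=\theta m^{t-1}+(1-\theta)\nabla f(v^t;\xi^t),\qquad
w^{t+1}=w^t-\gamma\Tc(m^t),
\end{equation}
with $\gamma>0$, $0\le\theta<1$ and $\zeta\ge0$. The case $\Tc=\SI$ is called A-SignSGD.

Their Proposition 4 covers every bounded operator whose output makes a uniformly acute angle with its input. It gives gradient norm $\Oc(T^{-1/4})$ for $\zeta=0$ and $\Oc(T^{-2/7})$ for $\zeta=\theta/(1-\theta)$. The second value of $\zeta$ makes two Hessian terms cancel exactly, and the proof depends on this cancellation. The experiments in \cite{sun} use $\theta=0.9$ and $\zeta=0.99$, although the theory prescribes $\zeta=9$. This leads to the following question.
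\begin{center}
\textit{For a given operator, which amounts of extrapolation produce nonconvex acceleration?}
\end{center}
We show that they form an interval, and we compute both of its endpoints.

\subsection{The Extrapolation Ratio and the Defect}

We measure extrapolation by the ratio
\[
\kappa:=(1+\zeta)(1-\theta),
\]
so that the prescription of \cite{sun} is $\kappa=1$. We measure an operator by its \emph{defect}
\begin{equation}\label{defect}
\delta:=1-\inf_{x\ne0}\frac{\ip{x}{\Tc(x)}}{\|x\|_{\Tc}},\qquad\text{where}\quad
\|x\|_{\Tc}:=\sup_y|\ip{x}{\Tc(y)}|.
\end{equation}
The defect compares the direction that $\Tc$ returns for $x$ with the best direction in its own range. It vanishes exactly when $\Tc$ is a steepest descent map for the norm $\|\cdot\|_{\Tc}$. At $\kappa=1$, inexactness affects only the constants in the known bounds. We will see that for $\kappa\ne1$ it determines the exponent.

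\subsection{More Related Works}

Three lines of work are closest to ours.

\textbf{Acceleration by extrapolation.}
The query $v^t$ with $\kappa=1$ is the implicit gradient transport of Arnold et al.\ \cite{arnold}. Cutkosky and Mehta \cite{cm} obtained the rate $T^{-2/7}$ with it for normalized SGD. This was extended to signs \cite{sun23,sun} and to linear minimization oracles \cite{kovalev,khirirat,jang}. Our Lemma \ref{track} is their tracking estimate. Averaging is another route to this rate \cite{fang}, which is why our lower bounds allow arbitrary averages.

\textbf{Lower bounds.}
Arjevani et al.\ \cite{arjevani} proved that $T^{-2/7}$ is optimal for zero-respecting algorithms under a Lipschitz Hessian, in dimension polynomial in $T$. Such a bound cannot distinguish one value of $\kappa$ from another. Drori and Shamir \cite{drori} gave lower bounds specific to SGD. Tao et al.\ \cite{tao} proved an $\Omega(T^{-1/4})$ bound in fixed dimension for momentum SignSGD and exact Muon. Their result concerns the iterates themselves, with $\zeta=0$ and first-order smoothness. Our elementary Lemma \ref{easy} is in the spirit of these two papers.

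For deterministic strongly convex problems, cycles rule out acceleration of the heavy-ball method \cite{lessard,goujaud}, and \cite{pv} finds a sharp extrapolation threshold for linear momentum methods. We borrow the use of cyclic symmetry from \cite{goujaud}. Our cycles have a different cause: the objective is quadratic along them, and the operator sustains them.

\textbf{Inexact sign-type operators.}
Muon \cite{jordan} approximates the polar factor by Newton--Schulz steps. In the $T^{-1/4}$ analyses of such approximations, the error enters through a constant factor \cite{kim,peng}. Li and Tsuchiya \cite{li} show that a finite iteration can be helpful within an online-to-nonconvex conversion, which is a different algorithm from \eqref{alg}. For operators that are gradients of convex functions, Chen et al.\ \cite{lionk} give a Lyapunov function for the momentum dynamics. We know of no earlier result in which the inexactness of the operator decides whether \eqref{alg} accelerates.

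\subsection{Contributions}

\begin{itemize}
\item For every odd scale-invariant operator in the framework of \cite{sun}, we prove an $\Omega(T^{-1/4})$ lower bound when $\kappa<\delta$ or $\kappa>1/\delta$. It holds on the whole convex hull of the trajectory (Theorem \ref{lower}).
\item We show that both thresholds are exact. For $\delta<\kappa<1/\delta$, the iterates attain $\Oc(T^{-2/7})$ under the weak smoothness assumptions of \cite{sun} (Theorem \ref{upper}). No tuning or averaging improves this rate.
\item For smooth operators that are not gradient fields, we prove a lower bound that also covers $\zeta=0$ and uses only convex objectives (Theorem \ref{curl}). It applies to the Newton--Schulz operator of Muon.
\end{itemize}

\noindent\textbf{Notation:}
$\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, and $1/0:=\infty$. We write
\[
\beta:=1-\theta,\qquad \rho:=\gamma/\beta,\qquad \Gamma:=(1+\zeta)\gamma=\kappa\rho .
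\]
The positive constants $c,C$ and those hidden in $\Oc(\cdot)$ may depend on the operator, and in Theorems \ref{upper} and \ref{lower} on the fixed ratio $\kappa$. They do not otherwise depend on $T,\gamma,\theta,\zeta$.

\section{Setup}

\subsection{Smoothness and Noise}

The objective is twice differentiable and bounded below, and the samples $\xi^t$ are independent. The upper bound uses the three assumptions of \cite{sun}.

\begin{assumption}\label{a1}
$\|\nabla f(y)-\nabla f(x)\|\le(L_1+L_2\|\nabla f(x)\|)\|y-x\|$ whenever $\|y-x\|\le r$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\nabla^2f(y)-\nabla^2f(x)\|_{\rm op}\le(H_1+H_2\|\nabla f(x)\|)\|y-x\|$ whenever $\|y-x\|\le R$.
\end{assumption}
\begin{assumption}\label{a3}
$\EE\nabla f(w;\xi)=\nabla f(w)$ and $\EE\|\nabla f(w;\xi)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.
\end{assumption}

\subsection{Sign-Type Operators}

Let $\Tc:\RR^d\to\RR^d$ be Borel measurable. The first condition below is Condition 1 of \cite{sun}, written in the Euclidean norm. The second is needed only for the lower bounds.

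\begin{condition}\label{c1}
There are $l,U>0$ with $\ip{x}{\Tc(x)}\ge l\|x\|$ and $\|\Tc(x)\|\le U$ for all $x$.
\end{condition}
\begin{condition}\label{c2}
$\Tc(sx)=\SI(s)\Tc(x)$ for all $s\in\RR$ and $x\in\RR^d$.
\end{condition}

Condition \ref{c1} gives $l\|x\|\le\|x\|_\Tc\le U\|x\|$ and $0\le\delta\le1-l/U$. As in network training, the variable $w=(w_1,\dots,w_k)\in(\RR^d)^k$ consists of $k$ layers, and $\Tc$ acts on each layer separately. The layerwise operator inherits both conditions. Its norm is $\sum_j\|x_j\|_\Tc$ and its defect is again $\delta$. In particular,
\begin{equation}\label{two}
\ip{x}{\Tc(x)}\ge(1-\delta)\|x\|_\Tc,\qquad|\ip{x}{\Tc(y)}|\le\|x\|_\Tc .
\end{equation}

\begin{proposition}\label{examples}
The following operators, with $\Tc(0)=0$, satisfy Conditions \ref{c1} and \ref{c2}.
\begin{enumerate}
\item The sign, the normalization $x/\|x\|$ and the exact polar factor have $\delta=0$.
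\item Normalization in $\RR^2$ followed by a rotation through $\omega\in[0,\pi/2)$ has $\delta=1-\cos\omega$.
\item For $0<\eta\le1$, the ternary sign that outputs zero when $|x_i|<\eta\|x\|_\infty$ has $\delta=\frac{(d-1)\eta}{1+(d-1)\eta}$.
\item Let $\Phi$ be the fivefold composition of $P(s)=3.4445s-4.7750s^3+2.0315s^5$. The Newton--Schulz operator of \cite{jordan} applies $\Phi$ to the singular values of $X/\|X\|_F$. On matrices with at least three rows and columns, it has $\delta>5/12$. It is smooth away from the origin and is not a gradient field.
\end{enumerate}
\end{proposition}

\subsection{The Worst-Case Error}

Let $\mathcal P_k$ be the class of problems \eqref{model} on $(\RR^d)^k$ with $1$-Lipschitz gradient, $1$-Lipschitz Hessian, $\sigma\le1$ and $f(0)-\inf f\le1$. These problems satisfy Assumptions \ref{a1}--\ref{a3} with $L_2=H_2=0$. For \eqref{alg} started at $w^0=0$, define
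\[
\mathcal E_{k,T}(\gamma,\theta,\zeta):=\sup_{\mathcal P_k}\ \EE\min_{w\in\operatorname{conv}\{v^1,\dots,v^T\}}\|\nabla f(w)\|,
\qquad
\mathcal R_{k,T}(\kappa):=\inf_{\substack{\gamma,\theta,\zeta\\(1+\zeta)(1-\theta)=\kappa}}\mathcal E_{k,T}(\gamma,\theta,\zeta).
\]
The iterate $w^t$ is a convex combination of $w^{t-1}$ and $v^t$. A lower bound on $\mathcal E_{k,T}$ therefore applies to $w^1,\dots,w^T$ and to all their weighted averages, even when the weights are chosen with full knowledge of $f$.

\section{The Exact Window for Nonconvex Acceleration}

We state the upper bound first and the matching lower bound second.

\begin{theorem}\label{upper}
Let Assumptions \ref{a1}--\ref{a3} and Condition \ref{c1} hold. Fix $\kappa>0$, set $\zeta=\kappa/(1-\theta)-1$, and let $T$ be sufficiently large.

1. If $1-\theta=T^{-1/2}$ and $\gamma=T^{-3/4}$, then $\frac1T\sum_{t=1}^T\EE\|\nabla f(w^t)\|=\Oc(T^{-1/4})$.

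2. If $\delta<\kappa<1/\delta$, $1-\theta=T^{-4/7}$ and $\gamma=T^{-5/7}$, then $\frac1T\sum_{t=1}^T\EE\|\nabla f(w^t)\|=\Oc(T^{-2/7})$.

The constants also depend on $k$, $f(w^0)-\inf f$, $\|\nabla f(w^0)\|$ and the constants in the assumptions. On $\mathcal P_k$ they are uniform and polynomial in $k$.
\end{theorem}

\begin{theorem}\label{lower}
Let Conditions \ref{c1} and \ref{c2} hold, and fix $\kappa>0$. There are $c,k_0>0$ such that the following hold for all sufficiently large $T$.

1. If $k\ge2$, then $\mathcal R_{k,T}(\kappa)\ge cT^{-2/7}$.

2. Suppose that $\kappa<\delta$ or $\kappa>1/\delta$. Then
\[
\mathcal R_{k,T}(\kappa)\ge cT^{-1/4}
\]
for all $k\ge k_0\log T$. If $\Tc$ is continuous away from the origin, this holds for all $k\ge k_0$.
\end{theorem}

For a continuous operator and any fixed $k\ge\max\{2,k_0\}$, the two theorems give
\[
\mathcal R_{k,T}(\kappa)=
\begin{cases}
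\Theta(T^{-2/7}),&\delta<\kappa<1/\delta,\\
\Theta(T^{-1/4}),&\kappa<\delta\ \text{ or }\ \kappa>1/\delta.
\end{cases}
\]
For a discontinuous operator, the same holds up to logarithmic factors with $k=\lceil k_0\log T\rceil$.

This shows how far the results of \cite{sun} extend. Their accelerated rate for A-SignSGD holds for every fixed $\kappa>0$, because $\delta=0$. Their Proposition 4, which concerns all operators at once, fails for every fixed $\kappa\ne1$, because $\delta$ can be arbitrarily close to $1$. For Muon, the exact polar factor accelerates for every $\kappa>0$, while the Newton--Schulz operator does not accelerate for $\kappa\le5/12$ or $\kappa\ge12/5$.

\medskip
\textbf{An understanding of the threshold.}
Choose $x,y$ with $\ip{x}{\Tc(y)}=1$ and $\ip{x}{\Tc(x)}\approx1-\delta$. A layer whose momentum points along $x$ descends in the coordinate $\ip{x}{w_j}$ at speed about $1-\delta$. A layer with negligible momentum can move in either direction at speed $1$, because $\Tc$ ignores scale. This resembles friction whose static coefficient exceeds its kinetic one.

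Our hard problem is a ring of layers, coupled by a quadratic form and placed on a constant slope. The momentum created by the slope passes from one layer to the next. The layers that carry it descend, but the others move so that the ring makes no progress. The Hessian must be symmetric, and this restricts the possible motions. Lemma \ref{wave} constructs such a motion whenever $1-\delta<1-\min\{\kappa,1/\kappa\}$.

\section{Extension to Vanishing Extrapolation}

Theorem \ref{lower} keeps $\kappa$ fixed. Training without extrapolation has $\kappa=1-\theta$, which tends to zero under the usual tuning. A second construction covers this regime.

\begin{theorem}\label{curl}
Let Conditions \ref{c1} and \ref{c2} hold. Suppose that, on $\RR^d\setminus\{0\}$, the operator $\Tc$ is continuously differentiable and is not a gradient field. There are $c,k_0>0$, depending only on $\Tc$, such that for all $k\ge k_0$, $T\ge2$ and $\gamma,\theta,\zeta$,
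\[
\mathcal E_{k,T}(\gamma,\theta,\zeta)\ge c\min\{T^{-1/4},(1+\zeta)^{-1/2}\}.
\]
The bound holds even if $\mathcal P_k$ is restricted to convex objectives.
\end{theorem}

For these operators, the rate $T^{-2/7}$ requires $\zeta\ge cT^{4/7}$, which is the order used in \cite{sun}. In particular, with the Newton--Schulz operator and $\zeta=0$, no weight averaging improves the rate $T^{-1/4}$.

\section{Concluding Remarks}

The defect \eqref{defect} determines both endpoints of the acceleration window of \eqref{alg}. We have not determined the rate at the endpoints themselves, and we treat only parameters that are constant during a run.

Our lower bounds are worst-case statements, and the number of layers $k_0$ may be large. The cycle in Theorem \ref{lower} is kept exact by noise with rare large values, which Assumption \ref{a3} permits. It remains open whether Gaussian noise or convexity widens the window.

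\appendices
\section{Technical Lemmas}

We use the following Taylor bounds \cite[Lemma 1]{sun}. They follow by integrating Assumptions \ref{a1} and \ref{a2}, and hold for $\|y-x\|\le r$ and $\|y-x\|\le R$ respectively:
\begin{align}
f(y)-f(x)-\ip{\nabla f(x)}{y-x}&\le\tfrac12(L_1+L_2\|\nabla f(x)\|)\|y-x\|^2,\label{t1}\\
\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|&\le\tfrac12(H_1+H_2\|\nabla f(x)\|)\|y-x\|^2.\label{t2}
\end{align}
For a random sequence we write $\av X^t:=\frac1T\sum_{t=1}^T\EE X^t$.

\begin{lemma}\label{track}
Let Assumptions \ref{a2} and \ref{a3} hold and let $0<\eta\le1$. Starting from $x^0=w^0$ and $p^0=0$, put
\[
x^t=(1-\eta)x^{t-1}+\eta v^t,\qquad p^t=(1-\eta)p^{t-1}+\eta\nabla f(v^t;\xi^t).
\]
If $\|v^t-x^{t-1}\|\le b\le R$ for all $t$, then
\[
\av\|p^t-\nabla f(x^t)\|\le\frac{\|\nabla f(w^0)\|}{\eta T}+\sigma\sqrt\eta+b^2\big(H_1+H_2\av\|\nabla f(x^t)\|\big).
\]
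\end{lemma}

In all lower bounds, Conditions \ref{c1} and \ref{c2} hold, and we use three conventions.
\begin{itemize}
\item Multiplying all sample functions by a positive constant does not change the trajectory. It therefore suffices to construct problems whose Lipschitz constants, initial gap and variance are $\Oc(1)$. Unused layers stay at zero.
\item We fix $a\in\RR^d$ with $\ip{a}{\Tc(a)}=1$.
\item We fix a smooth convex ramp $J:\RR\to\RR$ with $J'=0$ on $(-\infty,-2]$ and $J'=1$ on $[-1,\infty)$.
\end{itemize}

\begin{lemma}\label{easy}
For $k\ge2$ and all parameters, convex objectives give
\[
\mathcal E_{k,T}(\gamma,\theta,\zeta)\ge c\max\Big\{\min\{1,\Gamma^2\},\ \frac1{1+\gamma T},\ \sqrt\beta\Big\},
\]
where $c$ depends only on $\Tc$.
\end{lemma}

\begin{lemma}\label{shadow}
Let deterministic sequences $(w^t,v^t,m^t)_{t\le T}$ satisfy \eqref{alg} with $\nabla f(v^t;\xi^t)$ replaced by $\nabla f(v^t)+r^t$. Suppose that the $v^t$ are distinct and $\sum_t\|r^t\|^2\le b$. Then there are sample functions with mean $f$ and gradient variance $\Oc(b)$ for which \eqref{alg} generates these sequences with probability at least $1/2$.
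\end{lemma}

The next lemma is the core of the lower bound. It describes a periodic motion in continuous time, with positions $Z$ and momenta $\mu$.

\begin{lemma}\label{wave}
Let $\kappa>0$ and $0<\lambda<\nu:=1-\min\{\kappa,1/\kappa\}$. There exist $n\ge3$, $h>0$, a symmetric $n\times n$ matrix $A$ with $A\one=0$, and continuous $nh$-periodic functions $Z,\mu:\RR\to\RR^n$, smooth on each cell $[ih,(i+1)h]$, with the following properties.
\begin{enumerate}
\item $\mu_j>0$ on $(jh-h,jh+h)+nh\mathbb Z$, and $\mu_j=0$ elsewhere.
\item Inside the cells, $|Z_j'|\le1$, and $Z_j'=-\lambda$ wherever $\mu_j>0$.
\item Inside the cells, $\mu+\mu'=A(Z+\kappa Z')+\one/n$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{ellipse}
Under the hypotheses of Theorem \ref{curl}, there is an injective linear map $B:\RR^2\to\RR^d$ with
\[
\int_0^{2\pi}\ip{Be'(\omega)}{\Tc(Be(\omega))}\,d\omega>0,\qquad e(\omega):=(\cos\omega,\sin\omega).
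\]
\end{lemma}

\section{Proof of Theorem \ref{upper}}

Put $s^t=\Tc(m^t)$ for $t\ge1$, $s^0=0$ and $\alpha=1/(1+\zeta)=\beta/\kappa$. Then $w^t=(1-\alpha)w^{t-1}+\alpha v^t$. Starting from $u^0=w^0$ and $p^0=0$, define
\[
u^t=\theta u^{t-1}+\beta v^t,\qquad p^t=(1-\alpha)p^{t-1}+\alpha\nabla f(v^t;\xi^t).
\]
Thus $m^t$ will track $\nabla f(u^t)$, and $p^t$ will track $\nabla f(w^t)$. Let $\tilde s^t=(u^t-u^{t+1})/\gamma$. The definitions give
\begin{align*}
m^t-\kappa p^t&=(1-\alpha)(m^{t-1}-\kappa p^{t-1})+(1-\kappa)\alpha m^{t-1},\\
\tilde s^t-\kappa s^t&=\theta(\tilde s^{t-1}-\kappa s^{t-1})+(1-\kappa)\beta s^{t-1}.
\end{align*}
Both left-hand sides vanish at $t=0$, so
\begin{equation}\label{ids}
\kappa p^t=m^t-(1-\kappa)\alpha\sum_{i<t}(1-\alpha)^{t-1-i}m^i,\qquad
\tilde s^t=\kappa s^t+(1-\kappa)\beta\sum_{i<t}\theta^{t-1-i}s^i .
\end{equation}
In particular, $\|\tilde s^t\|\le C$. Hence $v^t-u^{t-1}=-\rho\tilde s^{t-1}$ and $v^t-w^{t-1}=-\kappa\rho s^{t-1}$ are $\Oc(\rho)$, and so is $w^t-u^t$.

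Define the finite quantities
\[
G=\av\big(\|\nabla f(w^t)\|+\|\nabla f(u^t)\|\big),\qquad
E=\av\big(\|p^t-\nabla f(w^t)\|+\|m^t-\nabla f(u^t)\|\big).
\]
Both parameter choices have $\rho\to0$. For large $T$, Lemma \ref{track} and the first identity in \eqref{ids} give
\begin{equation}\label{GE}
E\le C\Big(\frac1{\beta T}+\sqrt\beta+\rho^2(1+G)\Big),\qquad G\le E+C\av\|m^t\|.
\end{equation}
Sum \eqref{t1} along $(w^t)$ and along $(u^t)$, and replace the gradients by $p^t$ and $m^t$. This yields
\begin{equation}\label{descent}
\max\big\{\av\ip{p^t}{s^t},\ \av\ip{m^t}{\tilde s^t}\big\}\le\Delta:=C\Big(\frac1{\gamma T}+\gamma(1+G)+E\Big).
\end{equation}

\textbf{Case 1: $\delta<\kappa\le1$.}
Pair the first identity in \eqref{ids} with $s^t$, apply \eqref{two}, and exchange the sums. We get
\[
\kappa\av\ip{p^t}{s^t}\ge\big[(1-\delta)-(1-\kappa)\big]\av\|m^t\|_\Tc=(\kappa-\delta)\av\|m^t\|_\Tc .
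\]
This is a multiplier argument of the type introduced by Zames and Falb \cite{zf}.

\textbf{Case 2: $1\le\kappa<1/\delta$.}
The second identity in \eqref{ids} and \eqref{two} give
\[
\ip{m^t}{\tilde s^t}\ge\big[\kappa(1-\delta)-(\kappa-1)\big]\|m^t\|_\Tc=(1-\kappa\delta)\|m^t\|_\Tc .
\]

In both cases $\av\|m^t\|\le C\Delta$. Substitute this into \eqref{GE} and absorb the terms containing $G$, whose coefficients tend to zero. The result is
\[
G\le C\Big(\frac1{\gamma T}+\gamma+\frac1{\beta T}+\sqrt\beta+\rho^2\Big),
\]
which proves part 2.

For arbitrary $\kappa$, Assumption \ref{a1} gives $\av\|p^t-m^t\|\le E+C\rho(1+G)$. Condition \ref{c1} and \eqref{descent} then give $\av\|m^t\|\le C(\Delta+\rho(1+G))$. The last display follows with $\rho$ in place of $\rho^2$, which proves part 1.

On $\mathcal P_k$ we have $\|\nabla f(0)\|\le\sqrt2$, and there are no terms in $G$ to absorb. The number $k$ enters only through $\|s^t\|\le U\sqrt k$. \hfill$\square$

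\section{Proof of Theorem \ref{lower}}

\textbf{Part 1.}
By Lemma \ref{easy}, we may assume $\beta\le T^{-4/7}$ and $\gamma\ge T^{-5/7}$. Then $\Gamma^2\ge\kappa^2T^{-2/7}$, and the same lemma gives the claim.

\textbf{Part 2.}
Let $\epsilon=T^{-1/4}$. By Lemma \ref{easy}, we may assume
\begin{equation}\label{regime}
\beta\le\epsilon^2,\qquad\gamma\ge\epsilon^3,\qquad\Gamma\le1,\qquad\text{and hence}\qquad\epsilon\le\rho\le1/\kappa .
\end{equation}

\emph{Step 1: blocks with a prescribed speed.}
The hypothesis says that $1-\delta<\nu$. By \eqref{defect} and Condition \ref{c2}, there are $x,y\in\RR^d$ with
\[
\ip{x}{\Tc(y)}=1,\qquad 0<\lambda:=\ip{x}{\Tc(x)}<\nu .
\]
For each $s\in[-1,1]$ we need a unit vector $y[s]$ such that
\begin{equation}\label{steer}
\ip{x}{\Tc(y[s])}=s+\Oc(T^{-2}).
\end{equation}

Suppose first that $\Tc$ is continuous away from the origin. Since $\delta>0$, we have $d\ge2$, so the unit sphere is connected. The intermediate value theorem gives \eqref{steer} without error. In this case a \emph{block} is one layer.

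In general, a block consists of $b=\lceil2\log_2T\rceil$ layers, and we replace $x$ by $(2^{-1}x,\dots,2^{-b}x)/(1-2^{-b})$. This preserves $\lambda$ and changes $\|x\|$ by a factor between $1/2$ and $1$. The inputs $(\pm y,\dots,\pm y)$ produce $2^b$ equally spaced values from $-1$ to $1$. Normalizing these inputs gives \eqref{steer}.

\emph{Step 2: the trajectory.}
Take $n,h,A,Z,\mu$ from Lemma \ref{wave}. They do not depend on $T$, so we may assume $\beta<h$. Use $n$ blocks $w_1,\dots,w_n$ and one more layer $w_0$, which serves as a clock. Put
\[
z_0(w)=-\ip{a}{w_0},\qquad z_j(w)=\rho Z_j(\beta)+\ip{x}{w_j},\qquad z=(z_1,\dots,z_n).
\]
Prescribe $w_0^t=-(t-1)\gamma\Tc(a)$. Then $z_0(v^1)=0$ and $z_0(v^t)=\gamma(t-1+\zeta)$ for $t\ge2$, so the queries are distinct.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\chi_t=\chi(\epsilon z_0(v^t))$ and $\chi_0=0$. For large $T$ we have $\chi_1=\chi_2=0$. The increments of $\chi_t$ are therefore nonnegative and at most $C\epsilon\gamma$, and their sum is at most $1$. Thus
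\begin{equation}\label{chi}
\sum_{t}(\chi_t-\chi_{t-1})^2\le C\epsilon\gamma .
\end{equation}

Let $s_j^t=(Z_j(\beta t)-Z_j(\beta t+\beta))/\beta\in[-1,1]$. For $1\le j\le n$ and $t\ge1$, prescribe
\[
m_j^t=\begin{cases}
\epsilon\chi_t\mu_j(\beta t)\,x,&\text{if }\chi_t\,\mu_j(\beta t)\,\mu_j(\beta t+\beta)>0,\\
(\beta/T)\,y[s_j^t],&\text{otherwise,}
\end{cases}
\]
and set $w_j^{t+1}=w_j^t-\gamma\Tc(m_j^t)$. In the first case, $\mu_j>0$ throughout $[\beta t,\beta t+\beta]$, so $s_j^t=\lambda$. In both cases, therefore, $\ip{x}{\Tc(m^t_j)}=s_j^t+\Oc(T^{-2})$. Summing the steps and using $\gamma\le\Gamma\le1$, we obtain, for $2\le t\le T$,
\begin{equation}\label{query}
z(v^t)=\rho Z(\beta t)+\zeta\rho\big(Z(\beta t)-Z(\beta t-\beta)\big)+\Oc(1/T).
\end{equation}
Since $\zeta\beta=\kappa-\beta$, all $z(v^t)$ lie in a ball $\mathcal B$ about the origin of constant radius.

\emph{Step 3: the objective.}
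Let $Q$ be smooth, bounded with bounded derivatives, invariant under translation along $\one$, and equal to $z^\top Az$ near $\mathcal B$. Since $A\one=0$, it suffices to multiply $z^\top Az$ by a cutoff of the projection onto $\one^\perp$. Let $I$ be smooth and compactly supported, with $I(s)=s$ on $[-1,1]$. Define
\[
F(z)=\frac{\epsilon}{2\rho}Q(z)+I\Big(\frac{\epsilon\ip{\one}{z}}n\Big).
\]
By \eqref{regime}, $|F|\le M$ for a constant $M$. For large $T$,
\begin{equation}\label{gradF}
\nabla F(z)=\epsilon\,(Az/\rho+\one/n)\qquad(z\in\mathcal B).
\end{equation}
Choose a smooth nonincreasing $S$, with compactly supported derivative, such that $S'\le-1-M\|\chi'\|_\infty$ on $[0,1]$. Set
\[
f(w)=S(\epsilon z_0(w))+\chi(\epsilon z_0(w))\,F(z(w)).
\]
This function and its first three derivatives are $\Oc(1)$.

We have $\partial f/\partial z_0\le0$ everywhere, and $\partial f/\partial z_0\le-\epsilon$ when $0\le\epsilon z_0\le1$. With exact gradients in the clock layer, its momentum is thus a positive multiple of $a$ at every step. This agrees with the prescribed $w_0^t$.

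Every point in the convex hull of the prescribed queries has $z_0\ge0$ and $z\in\mathcal B$. If $\epsilon z_0\le1$, then $|\partial f/\partial z_0|\ge\epsilon$. Otherwise $\chi=1$, and \eqref{gradF} gives $\sum_{j=1}^n\partial f/\partial z_j=\epsilon$. Hence
\begin{equation}\label{hull}
\|\nabla f\|\ge c\epsilon\quad\text{on the whole hull.}
\end{equation}

\emph{Step 4: the noise.}
Let $r^t=(m^t-\theta m^{t-1})/\beta-\nabla f(v^t)$. Its clock component is zero. Call $t$ \emph{regular} if $[\beta t-\beta,\beta t+\beta]$ contains no multiple of $h$. There are $\Oc(1+\beta T)$ irregular steps, including $t=1$.

We have $m_j^t=\epsilon\chi_t\mu_j(\beta t)x+\Oc(\beta/T)$, except when $\mu_j(\beta t)>0=\mu_j(\beta t+\beta)$. In that case there is a further error $\Oc(\epsilon\beta)$, and both $t$ and $t+1$ are irregular. At a regular step, Taylor expansion therefore gives
\[
\frac{m_j^t-\theta m_j^{t-1}}\beta=\epsilon\chi_t\,(\mu_j+\mu_j')(\beta t)\,x+\Oc\Big(\epsilon\beta+\frac{\epsilon(\chi_t-\chi_{t-1})}\beta+\frac1T\Big).
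\]
At the same step, \eqref{query} and \eqref{gradF} give
\[
\nabla_{w_j}f(v^t)=\epsilon\chi_t\,\big[A(Z+\kappa Z')+\one/n\big]_j(\beta t)\,x+\Oc(\epsilon\beta+1/T).
\]
The leading terms agree by Lemma \ref{wave}. At an irregular step, the Lipschitz continuity of $\mu$ gives $\|r^t\|\le C\epsilon(1+(\chi_t-\chi_{t-1})/\beta)$. With \eqref{chi}, we conclude that
\[
\sum_{t=1}^T\|r^t\|^2\le C\Big(T\epsilon^2\beta^2+\frac1T+\epsilon^2(1+\beta T)+\frac{\epsilon^3\gamma}{\beta^2}\Big)=\Oc(1).
\]
The last step uses \eqref{regime}, which gives $\epsilon^2\beta T\le1$ and $\epsilon^3\gamma/\beta^2=\epsilon^3\rho^2/\gamma\le\rho^2$.

By Lemma \ref{shadow}, noise of variance $\Oc(1)$ makes the algorithm follow this trajectory with probability at least $1/2$. Together with \eqref{hull}, this proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{curl}}

By Lemma \ref{easy}, we may assume $\Gamma\le1$. Let $\Lambda\ge10$ be a large constant, chosen below. If $\kappa>1/(4\Lambda)$, the term $\sqrt\beta$ in Lemma \ref{easy} is at least $c(1+\zeta)^{-1/2}$, and we are done.

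Assume now that $\kappa\le1/(4\Lambda)$. We construct a noiseless convex problem with error at least $c(\beta T+\log T)^{-1/2}$. The larger of this quantity and $c\sqrt\beta$ is at least $cT^{-1/4}$, which proves the theorem.

\emph{Step 1: the objective.}
For $q,s\in\RR^2$ write $q\wedge s=q_1s_2-q_2s_1$. Take $B$ from Lemma \ref{ellipse}, and let $B_j$ be $B$ composed with the rotation of $\RR^2$ through $2\pi j/n$. Put $\mathcal S(q)=\sum_{j=1}^nB_j^\top\Tc(B_jq)$. For large $n$,
\[
q\wedge\mathcal S(q)\ge cn\|q\|,\qquad\ip{q}{\mathcal S(q)}\ge cn\|q\|.
\]
The first bound follows from the uniform convergence of Riemann sums for the integral in Lemma \ref{ellipse}. The second follows from Condition \ref{c1}.

On the layers $w_1,\dots,w_n,w_+,w_-$, define
\[
z(w)=z_*+\sum_{j=1}^nB_j^\top w_j+B^\top(w_+-w_-),\qquad y(w)=\ip{a}{w_++w_-},\qquad f=\tfrac12\|z\|^2+J(\epsilon y).
\]
We analyze the run with $J$ replaced by the identity, and show that $\epsilon|y(v^t)|\le1$ for $t\le T$. The two runs then coincide. Differentiating along $(w_+,w_-)=(a,a)$ then gives $\|\nabla f\|\ge c\epsilon$ on the hull.

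Let $z_t=z(w^t)$, $q_t=\sum_{i=1}^t\theta^{t-i}z(v^i)$ and $b_t=(1-\theta^t)/\beta$. The momenta are $m_j^t=\beta B_jq_t$ and $m_\pm^t=\beta(\pm Bq_t+\epsilon b_ta)$. Thus $z_{t+1}=z_t-\gamma s_t$, where $\|s_t-\mathcal S(q_t)\|\le2U\|B\|_{\rm op}$. Fix $n$ so large that, for a constant $M\ge2$,
\begin{equation}\label{twist}
q_t\wedge s_t\ge2\|q_t\|,\qquad\ip{q_t}{s_t}\ge\|q_t\|,\qquad\|s_t\|\le M .
\end{equation}
Smoothness, boundedness and scale invariance give $\|\Tc(x+x')-\Tc(x)\|\le C\|x'\|/\|x\|$. Since $\Tc$ is odd, it follows that
\begin{equation}\label{slow}
|y(w^{t+1})-y(w^t)|\le C\gamma\min\{1,\epsilon b_t/\|q_t\|\}.
\end{equation}
Finally, set $t_0=\lceil\Lambda(1+\zeta)\rceil\le1/(2\beta)$ and choose $\|z_*\|=2M\gamma t_0=\Oc(1)$.

\emph{Step 2: the oscillation grows.}
Let $[z,q]=z\wedge q+\ip{z}{q}/M$ and $V_t=[z_{t+1},q_t]/\gamma^2$. By bilinearity,
\[
\gamma^2(V_t-\theta V_{t-1})=\|z_t\|^2/M+\zeta[z_t,z_t-z_{t-1}]-\gamma[s_t,q_t].
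\]
We have $|[z,q]|\le2\|z\|\|q\|$, and $-[s_t,q_t]\ge\|q_t\|$ by \eqref{twist}. Young's inequality, followed by the arithmetic--geometric mean inequality, gives
\begin{equation}\label{V}
V_t-\theta V_{t-1}+C_1(1+\zeta)^2\ \ge\ \frac{\|z_{t+1}\|^2}{4M\gamma^2}+\frac{\|q_t\|}\gamma\ \ge\ c_1|V_t|^{2/3},
\end{equation}
where $c_1,C_1$ depend only on $M$. Choose $0<c_2\le1/8$ with $c_1(c_2/2)^{2/3}\ge5c_2$. Then choose $\Lambda$ with $C_1\le c_2\Lambda^2$.

Let $N_t=\min\{t,1/\beta\}$. We claim that $V_t\ge c_2N_t^3$ for all $t\ge t_0$.

For $t\le t_0$ we have $\|z_{t+1}\|\ge M\gamma t_0$, so \eqref{V} gives $V_t-\theta V_{t-1}\ge t_0^2/4$. Since $V_0=0$ and $\theta^{t_0}\ge1/2$, we get $V_{t_0}\ge t_0^3/8$.

For the induction step, write $N=N_t\ge t_0$. Then $\theta\ge1-1/N$ and $N_{t-1}\ge N-1$, so \eqref{V} gives
\[
V_t\ge c_2(N^3-5N^2)+c_1|V_t|^{2/3}.
\]
As $N\ge10$, this first gives $V_t\ge c_2N^3/2$. Substituting that bound on the right proves the claim.

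\emph{Step 3: the descent is slow.}
Since $\|z(v^i)-z_t\|\le M\gamma(t-i+\zeta)$, we have $\|\beta q_t-(1-\theta^t)z_t\|\le2M\rho$. For $t\ge1/\beta$ we also have $1-\theta^t\ge1/2$, and \eqref{twist} yields $\ip{z_t}{s_t}\ge\|z_t\|-C\rho$. For such $t$, it follows that $\|z_{t+1}\|\le\|z_t\|$ whenever $\|z_t\|$ exceeds a constant multiple of $\rho$.

Combining this with the trivial bound $\|z_{t+1}\|\le3M\gamma t$ gives $\|z_{t+1}\|\le C\gamma N_t$ for all $t\ge t_0$. Step 2 now implies $\|q_t\|\ge c\gamma N_t^2$ for $t\ge t_0$. Since $b_t\le N_t$, summing \eqref{slow} gives
\[
\max_{t\le T}|y(v^t)|\le C(\Gamma+\gamma t_0)+C\epsilon\sum_{t\le T}\frac1{N_t}\le C+C\epsilon(\beta T+\log T).
\]
This is at most $1/\epsilon$ when $\epsilon$ is a small constant multiple of $(\beta T+\log T)^{-1/2}$. \hfill$\square$

\section{Proof of Proposition \ref{examples}}

The operators in item 1 maximize $\ip{x}{\cdot}$ over their ranges, so $\delta=0$. In item 2, $\|x\|_\Tc=\|x\|$ and $\ip{x}{\Tc(x)}=\|x\|\cos\omega$. In item 3, $\|x\|_\Tc=\|x\|_1$. The retained coordinates have mass at least $\|x\|_\infty$, and the others have mass at most $(d-1)\eta\|x\|_\infty$. The vectors $(1,s,\dots,s)$ with $s\uparrow\eta$ approach both bounds. Conditions \ref{c1} and \ref{c2} are immediate in these three cases.

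In item 4, $\Tc$ is an odd matrix polynomial in $X/\|X\|_F$. It is therefore smooth away from the origin and satisfies Condition \ref{c2}. As a quadratic in $s^2$, $P(s)/s$ has negative discriminant. Hence $\Phi>0$ on $(0,\infty)$, and compactness gives Condition \ref{c1}.

To three decimals, the iterates of $1$ under $P$ are $0.701$, $1.114$, $0.721$, $1.090$, $0.696$. Thus $\Phi(1)<0.7$, and some $s\in(0,1)$ has fourth iterate $0.55$. For this $s$, $\Phi(s)=P(0.55)>1.2$. Take $X=\operatorname{diag}(1,0,\dots)$ and $Y=\operatorname{diag}(s,\sqrt{1-s^2},0,\dots)$. Then
\[
1-\delta\le\frac{\ip{X}{\Tc(X)}}{\ip{X}{\Tc(Y)}}<\frac7{12}.
\]

Scale invariance implies that the Jacobian of $\Tc$ at $X$ annihilates $X$. If $\Tc$ were a gradient field, the Jacobian would be symmetric, so $\ip{X}{\frac{d}{d\omega}\Tc(X)}=0$ along every curve. The curve $X=\operatorname{diag}(s\cos\omega,s\sin\omega,\sqrt{1-s^2},0,\dots)$ would give $\Phi'(s\cos\omega)=\Phi'(s\sin\omega)$ for $0<s<1$ and $0<\omega<\pi/2$. Then $\Phi'$ would be constant, which is false. \hfill$\square$

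\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{track}}

The error $e^t=p^t-\nabla f(x^t)$ satisfies
\[
e^t=(1-\eta)e^{t-1}+\eta\big(\nabla f(v^t;\xi^t)-\nabla f(v^t)\big)+\big[(1-\eta)\nabla f(x^{t-1})+\eta\nabla f(v^t)-\nabla f(x^t)\big].
\]
Expand the bracket at $x^t$ using \eqref{t2}. The linear terms cancel. Since $\|x^{t-1}-x^t\|\le\eta b$ and $\|v^t-x^t\|\le b$, the bracket has norm at most $\eta b^2(H_1+H_2\|\nabla f(x^t)\|)$.

Now unroll the recursion. The noise terms are martingale differences, so their weighted sum has second moment at most $\eta^2\sigma^2/(1-(1-\eta)^2)\le\eta\sigma^2$. Averaging over $t$ gives the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{easy}}

We use functions of $z_j=\ip{a}{w_j}$, $j=1,2$. The momenta are then multiples of $a$, and $(z_1,z_2)$ follows \eqref{alg} with $\Tc=\SI$.

\emph{Long steps.}
Let $b=\min\{1,\Gamma\}$. Let $\phi$ be smooth and convex, with $\phi'(s)=\SI(s)$ for $|s|\ge1/6$. Take
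\[
f=b^3\big[\phi(z_1/b+1/3)+\phi(z_2/b+2/3)\big]
\]
without noise. The derivative in $z_j$ equals $b^2$ for $z_j\ge0$ and $-b^2$ for $z_j\le-b$. By induction, both coordinates are queried at $0,-\Gamma,\zeta\gamma,-\Gamma,\zeta\gamma,\dots$, and both momenta equal
\[
(-1)^{t-1}\beta b^2\,\frac{1-(-\theta)^t}{1+\theta}.
\]
The hull therefore lies in $\{z_1=z_2\}$. On this set the two arguments of $\phi$ differ by $1/3$, so one partial derivative has modulus $b^2$. This proves the first bound. It also proves the whole lemma if $\Gamma\ge1$, so assume $\Gamma\le1$ below.

\emph{Short steps.}
Take $f=J(\epsilon z_1)$ with $\epsilon=1/(1+\gamma T)$. All queries have $z_1\ge-\gamma T-1$, so the slope is $\epsilon$ on the hull.

\emph{Short memory.}
Let $\epsilon=\sqrt\beta$ and $p=\beta/256$. Take $f(w;X)=(2X/p-1)J(\epsilon z_1)$ with $X\sim\mathrm{Bernoulli}(p)$. The mean is $J(\epsilon z_1)$, and the gradient variance is $\Oc(\epsilon^2/p)=\Oc(1)$.

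The maximal ergodic inequality states that $\Pr(\sup_t\frac1t\sum_{i\le t}X_i>s)\le p/s$. So with probability at least $1/2$, we have $\sum_{i\le t}X_i\le2pt$ for all $t$. We work on this event.

As long as the queries satisfy $z_1\ge-1$, the momentum equals
\[
\epsilon\big(2\beta Y_t/p-(1-\theta^t)\big),\qquad Y_t:=\sum_{i\le t}\theta^{t-i}X_i .
\]
For $t<1/\beta$ we have $Y_t=0$, and for $t\ge1/\beta$ we have $1-\theta^t\ge1/2$. Thus the momentum is negative unless $\sqrt{Y_t}\ge1/32$. On the other hand,
\[
\sum_{i\le t}\sqrt{Y_i}\le\frac{2pt}{1-\sqrt\theta}\le\frac{4pt}\beta=\frac t{64}.
\]
At least half of the first $t$ steps therefore increase $z_1$. Hence $z_1(w^{t+1})\ge0$ and $z_1(v^{t+1})\ge-1$. By induction, the slope is $\epsilon$ on the hull. \hfill$\square$

\subsection{Proof of Lemma \ref{shadow}}

If $r^t=0$, put $N^t=0$. Otherwise, let $N^t=r^t$ with probability $2b/(2b+\|r^t\|^2)$, and $N^t=-2b\,r^t/\|r^t\|^2$ with the remaining probability. Then $\EE N^t=0$ and $\EE\|N^t\|^2\le2b$.

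Let $\xi=(N^1,\dots,N^T)$. Let $\phi$ be a smooth cutoff that equals $1$ near $0$ and vanishes beyond $1$, and put
\[
f(w;\xi)=f(w)+\sum_t\phi(\|w-v^t\|/\eta)\,\ip{N^t}{w-v^t}.
\]
For small $\eta$, the summands have disjoint supports. The gradient of the $t$-th summand has norm at most $C\|N^t\|$ and equals $N^t$ at $v^t$. So the variance is $\Oc(b)$ everywhere. The probability of leaving the prescribed trajectory is at most $\sum_t\|r^t\|^2/(2b)\le1/2$. \hfill$\square$

\subsection{Proof of Lemma \ref{wave}}

For a bounded function $D:\RR\to\RR$, define
\[
(\Gc D)(\tau)=\frac{D(\tau)}\kappa+\Big(1-\frac1\kappa\Big)\int_0^\infty\frac{e^{-s/\kappa}}{\kappa}D(\tau-s)\,ds .
\]
The operator $\Gc$ is bounded in the supremum norm and commutes with translations. The function $\psi=\Gc D$ is the unique bounded distributional solution of
\begin{equation}\label{ode}
\psi+\kappa\psi'=D+D'.
\end{equation}

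\emph{Step 1: an extremal profile.}
We first find a smooth, odd, periodic $D$ with
\begin{equation}\label{ratio}
(\Gc D)(0)>\lambda\|\Gc D\|_\infty .
\end{equation}
Oddness of $D$ is what will make $A$ symmetric. If $\kappa<1$, start from
\[
D(\tau)=\SI(\tau)\big(1-(1-\kappa^2)e^{-|\tau|}\big),\qquad
\psi(\tau)=\begin{cases}-1+2\nu e^{\tau},&\tau<0,\\1,&\tau>0.\end{cases}
\]
If $\kappa>1$, start from
\[
D(\tau)=-\SI(\tau),\qquad
\psi(\tau)=\begin{cases}1,&\tau<0,\\-1+2\nu e^{-\tau/\kappa},&\tau>0.\end{cases}
\]
In both cases, \eqref{ode} holds on each half-line, and the jump of $D$ at zero is $\kappa$ times the jump of $\psi$. Thus $\psi=\Gc D$. Moreover $|\psi|\le1$, and the one-sided limits of $\psi$ at zero have mean $\nu>\lambda$.

Convolving with a narrow, even, smooth probability density gives a smooth odd $D$ satisfying \eqref{ratio}. Next multiply $D$ by $\phi(\tau/b)$, where $\phi$ is an even smooth cutoff with $0\le\phi\le1=\phi(0)$. The formula for $\Gc$ gives
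\[
\|\Gc(\phi(\cdot/b)D)-\phi(\cdot/b)\Gc D\|_\infty=\Oc(1/b),
\]
so \eqref{ratio} persists for large $b$. Now $D$ has compact support and $\Gc D$ decays exponentially. Periodizing with a sufficiently long period therefore also preserves \eqref{ratio}.

\emph{Step 2: constant speed on two cells.}
Divide the period into $n$ cells of length $h$. On $[0,h]$ let $\varphi(\tau)=(1-e^{-\tau})/(1-e^{-h})$, so that $h\varphi'=1+\Oc(h)$.

Take a real number $\hat\lambda$ and an $n$-periodic sequence $(d_i)$ with $d_{-1-i}=-d_i$. Define
\[
D_h(\tau)=\hat\lambda+(d_i-\hat\lambda)\,h\varphi'(\tau-ih)\quad(ih\le\tau<(i+1)h),\qquad\psi_h=\Gc D_h .
\]
Regard the entries $d_i$ with $i\not\equiv0,-1\pmod n$ as free data, subject to the antisymmetry. Impose
\begin{equation}\label{constraints}
d_0=\hat\lambda\tanh(h/2),\qquad\psi_h(0)=\hat\lambda .
\end{equation}
The first equation is equivalent to $d_0-\hat\lambda=e^{-h}(d_{-1}-\hat\lambda)$. It makes $D_h$, and hence $\psi_h$, continuous at zero. After it is substituted, the coefficient of $\hat\lambda$ in $D_h$ is uniformly $\Oc(h)$. For small $h$, the second equation therefore determines $\hat\lambda$ as a linear function of the free data. Its modulus is at most a constant times their largest modulus.

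Inside each cell, $D_h+D_h'=\hat\lambda$. By \eqref{ode} and continuity at zero, $\psi_h-\hat\lambda$ is a multiple of $e^{-\tau/\kappa}$ on $(-h,h)$. It vanishes at zero, so
\begin{equation}\label{flat}
\psi_h=\hat\lambda\quad\text{on }(-h,h).
\end{equation}
Choose the free data $d_i=D((i+\frac12)h)$. Since $D$ is smooth and $D(0)=0$, we have $\|D_h-D\|_\infty=\Oc(h)$. For large $n$, \eqref{ratio} gives
\begin{equation}\label{open}
\hat\lambda>\lambda\|\psi_h\|_\infty .
\end{equation}

\emph{Step 3: the symmetric matrix.}
Let $K_0=0$ and $K_{i+1}=K_i-hd_i$. By antisymmetry of $(d_i)$, the sequence $(K_i)$ is even and $n$-periodic. Thus $K=(K_{i-j})_{i,j}$ is a symmetric circulant matrix. Its eigenvalues on $\one^\perp$ are
\[
\sum_{i=0}^{n-1}K_i\cos(i\omega)=\frac{h}{2\sin(\omega/2)}\sum_{i=0}^{n-1}d_i\sin\big((i+\tfrac12)\omega\big),\qquad\omega=\frac{2\pi j}n,\quad 0<j<n .
\]
Under \eqref{constraints}, each eigenvalue is a linear functional of the free data. For large $n$ none of these functionals is zero. Indeed, the free data $d_i=\sin((i+\frac12)\omega)$ make the last sum at least $n/2-2-\Oc(h)$.

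A small perturbation of the free data therefore makes all these eigenvalues nonzero and preserves \eqref{open}. Rescale the data so that $\hat\lambda=\lambda$. Then $\|\psi_h\|_\infty\le1$. Let $A$ be the inverse of $K$ on $\one^\perp$, with $A\one=0$. This matrix is symmetric, and $AK=\mathrm{Id}-\one\one^\top/n$.

\emph{Step 4: the motion.}
Indices are taken modulo $n$. For $\tau=ih+s$ with $0\le s\le h$, let
\[
\mu_i(\tau)=1-\varphi(s),\qquad\mu_{i+1}(\tau)=\varphi(s),
\]
and let the other components of $\mu(\tau)$ be zero. This gives property 1. Define
\[
u(\tau)=K\mu(\tau)+\lambda\big(h\varphi(s)-s\big)\one,\qquad Z_j=\Gc u_j .
\]
These functions are continuous, periodic and smooth on each cell. Differentiation gives $-u_j'(\tau)=D_h(\tau-jh)$, and hence $-Z_j'(\tau)=\psi_h(\tau-jh)$. Together with \eqref{flat} and $\|\psi_h\|_\infty\le1$, this proves property 2.

Finally, $Au=\mu-\one/n$, and $Z+\kappa Z'=u+u'$ by \eqref{ode}. This proves property 3. \hfill$\square$

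\subsection{Proof of Lemma \ref{ellipse}}

Let $\Psi(x)=\ip{x}{\Tc(x)}$ and $W=\Tc-\nabla\Psi$. The field $W$ is continuous away from the origin, odd and scale invariant. Euler's identity gives $\ip{W(x)}{x}=0$. By hypothesis, there is $x$ with $y:=W(x)\ne0$, and then $y\perp x$.

On the plane spanned by $x$ and $y$, we can therefore write
\[
\big(\ip{W(sx+ty)}{x},\ \ip{W(sx+ty)}{y}\big)=g(s,t)\,(-t,s).
\]
Here $g$ is continuous away from the origin, even and homogeneous of degree $-1$, and $g(1,0)=\|y\|^2>0$.

Take $B(s,t)=sx+\eta ty$. The gradient $\nabla\Psi$ has zero circulation, so the integral in the lemma equals
\[
\eta\int_0^{2\pi}g(\cos\omega,\eta\sin\omega)\,d\omega .
\]
The function $g$ is positive on a cone $|t|\le c|s|$. The integrand is thus negative only on a set of measure $\Oc(\eta)$, and it is $\Oc(1/\eta)$ everywhere. So its negative part has bounded integral.

As $\eta\to0$, the integrand converges almost everywhere to $g(1,0)/|\cos\omega|$. By Fatou's lemma, the integral of its positive part tends to infinity. The integral is therefore positive for small $\eta$. \hfill$\square$

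\end{document}
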